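# A Sharp Threshold for Strict Concavity in Transmission Tomography with Random Rays

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Poisson loglikelihood of transmission tomography can be strictly concave only if there are at least as many rays as pixels. This paper finds how many are actually needed when small square pixels fill a convex planar region and the rays are independent random lines whose average distribution is uniform. As the pixels shrink, a sharp threshold appears, set by the Cheeger constant of the region. It is one ray per pixel for a disc and $4/(2+\sqrt\pi)\approx1.06$ rays per pixel for a square. Above the threshold the system matrix has full column rank with probability tending to one. Below it we find the limiting nullity and the limiting shape of the set of pixels that the data cannot determine. In a square, this set still covers about 94% of the image just below the threshold.

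Key words: maximum likelihood, identifiability, system matrix, random lines, Cheeger constant

## I. INTRODUCTION

Lange and Fessler [10] establish local convergence of their convex and gradient algorithms under the assumption that the loglikelihood is strictly concave. They observe that this assumption is difficult to check, and they offer one necessary condition, a comparison of the number of rays with the number of pixels. This paper asks how far that condition is from being sufficient.

Strict concavity is equivalent to full column rank of the matrix of intersection lengths. The classical results on this rank concern other regimes. One complete view, with a continuum of rays, determines a pixel image for almost every direction [13], and Katz [8] gives a criterion for complete views in rational directions. Petra and Schnörr [12] count rays against cells to study sparse images seen from a few directions. Closest to our question, Jørgensen, Sidky, and Pan [5] compute ranks for a fan beam with a circular field of view. They find a small gap between the counting condition and full rank, and they note that they have no general way to predict it. Independent uniform rays are studied numerically in [4].

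The source of a gap is easy to describe. A ray that clips a corner of the field of view meets few pixels, and there are more such rays than those pixels can use. The count should therefore be made in every subregion. A convex subregion contains pixels in proportion to its area and meets rays in proportion to its perimeter. This suggests that the threshold is governed by the smallest ratio of perimeter to area, which is the Cheeger constant.

We prove that this is so for independent rays with uniform average distribution, in the limit of small pixels. We also show that below the threshold the undetermined pixels asymptotically fill the region obtained by rounding off the corners of the field of view with a disc of explicit radius. Three obstacles must be overcome. A nonconvex or scattered subregion might be worse than every convex one. The intersection lengths along a ray depend on only two parameters, so they cannot be treated as generic numbers. Finally, an asymptotic formula for the rank does not exclude a few remaining null vectors.

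Section II sets up the model and gives the counting bound. Section III disposes of nonconvex subregions. Section IV computes the limiting nullity. Section V proves the threshold for strict concavity and locates the undetermined pixels. Section VI gives examples, and Section VII discusses consequences and limitations.

## II. THE MODEL AND A COUNTING BOUND

### A. Pixels and Rays

Let $\Omega$ be a compact convex planar set with nonempty interior, and put $h=1/N$. The pixels are the squares of the grid $h\mathbb Z^2$ contained in $\Omega$. An image is a real function that is constant on each pixel and zero elsewhere. If $l_i$ is the vector of intersection lengths of ray $i$, the loglikelihood is, up to a constant,

$$L(\mu)=-\sum_i\{d_ie^{-\langle l_i,\mu\rangle}+Y_i\langle l_i,\mu\rangle\},$$

where $d_i>0$ is the source intensity and $Y_i$ the photon count. Its Hessian is $-\sum_id_ie^{-\langle l_i,\mu\rangle}l_il_i^t$.

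Call an image $f$ a *ghost* if $\langle l_i,f\rangle=0$ for all $i$, and let $\mathcal N$ be the space of ghosts. Then $L$ is strictly concave exactly when $\mathcal N=\{0\}$. Pixel $j$ is *unidentifiable* if $f_j\ne0$ for some ghost. When the true attenuation is positive throughout, the value at such a pixel can be changed without affecting the distribution of the counts.

Write a line as $\{x:x\cdot n_\theta=s\}$, where $n_\theta=(\cos\theta,\sin\theta)$ and $0\le\theta<\pi$, and put $d\nu=d\theta\,ds$. Let $[S]$ be the set of lines meeting $S$. For convex $S$, Cauchy's formula says that $\nu[S]$ equals the perimeter $\operatorname{per}(S)$. We write $|S|$ for area and $X\phi(\theta,s)$ for the line integral of $\phi$.

Fix a square $Q$ containing the unit neighborhood of $\Omega$. A change of variables gives

$$\|X\phi\|_{L^2(\nu)}^2=\iint\frac{\phi(x)\phi(y)}{|x-y|}\,dx\,dy.\tag{1}$$

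The kernel is weakly singular, so $X:L^2(Q)\to L^2(\nu)$ is compact.

### B. Uniform Designs

For each $N$ let the rays be independent random lines $\ell_1,\dots,\ell_m$. We call this a *uniform design of density* $r>0$ if

$$\sum_i\Pr(\ell_i\in E)=r_NN^2\nu(E)\quad\text{for all Borel }E\subset[\Omega],\qquad r_N\to r.\tag{2}$$

Two examples are the following.

a) Draw $m$ lines independently and uniformly from $[\Omega]$. Then $r_N=m/(N^2\operatorname{per}(\Omega))$.

b) Divide the sinogram into the cells of a parallel beam scanner with $N_\theta$ views and bin width $\Delta$, and draw one line uniformly from each cell that meets $[\Omega]$. Then $r_N=N_\theta/(\pi\Delta N^2)$.

From now on the design is uniform of density $r$. "With high probability" means with probability tending to 1 as $N\to\infty$, and $o_P(1)$ denotes a quantity tending to 0 in probability. Constants $C,c>0$ depend only on $\Omega$ unless we say otherwise.

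### C. Counting in a Rounded Region

With $\mathbb D$ the closed unit disc, define

$$K_r=\{x:x+r\mathbb D\subset\Omega\},\qquad\Omega_r=K_r+r\mathbb D,\qquad\Psi(r)=\big(|K_r|-\pi r^2\big)_+.$$

Thus $\Omega_r$ is the union of all discs of radius $r$ inside $\Omega$. The function $|K_r|$ is continuous and nonincreasing, so there is a unique $r_*>0$ with

$$|K_{r_*}|=\pi r_*^2.$$

Kawohl and Lachand-Robert [9] show that $1/r_*$ is the Cheeger constant of $\Omega$. For $r<r_*$, Steiner's formulas give

$$|\Omega_r|-r\operatorname{per}(\Omega_r)=\Psi(r)>0.\tag{3}$$

**Lemma 1** *If $r<r_*$, the ghosts supported on pixels inside $\Omega_r$ form a space of dimension at least $(\Psi(r)-o_P(1))N^2$.*

PROOF: There are $(|\Omega_r|+o(1))N^2$ such pixels. By (2) and Chebyshev's inequality, $(r\operatorname{per}(\Omega_r)+o_P(1))N^2$ rays meet $\Omega_r$. Subtract and use (3). ■

## III. A GEOMETRIC INEQUALITY

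We next show that no subregion gives a better count than $\Omega_r$. The closest result is the isoperimetric inequality for mean shadows of nonconvex sets due to Karasev, Petrunin, and Plakhov [6]; see also [11]. That inequality involves no containing region, whereas here the shape of $\Omega$ determines the answer.

The proof uses the mean curvature of a convex surface over $\Omega_r$. At $r=r_*$ this is the capillary surface studied by Giusti [3] and by Chen and Huang [1]. We construct it from a surface of constant Gauss curvature by Bonnet's device of parallel surfaces. The only deep fact required is the following special case of [2, Theorem 1].

*If $K$ is a planar convex body, there is a smooth convex $w:\mathbb R^2\to\mathbb R$ whose gradient is a diffeomorphism onto $\operatorname{int}K$ and which satisfies*

$$\det d^2w(q)=\frac{|K|}{\pi}(1+|q|^2)^{-2}.\tag{4}$$

**Lemma 2** *For every $r>0$ and every compact $S\subset\Omega$,*

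$$|S|-r\,\nu[S]\le\Psi(r).$$

PROOF: The case $r\ge r_*$ follows from the case $r<r_*$ by monotonicity of the left side and continuity of $\Psi$. So assume $|K|>\pi r^2$, where $K=K_r$. If convex polygons decrease to $\Omega$, their inner parallel sets decrease to $K$. We may therefore assume that $\Omega$ is a polygon. Deleting any of its defining half-planes that contribute no edge to $K$ enlarges $\Omega$ without changing $K$, so we may also assume that every side contributes an edge.

*The part outside $\Omega_r$.* This part consists of one piece for each vertex $y$ of $K$. The piece lies between an arc of the circle of radius $r$ about $y$ and the two end tangents of that arc, which meet at a point $a$. Its points have the form

$$x=a+\lambda(y+rn-a),\qquad0\le\lambda<1,$$

where $n=(\cos\varphi,\sin\varphi)$ ranges over the outer normals of $K$ at $y$.

Associate with $(\lambda,\varphi)$ the line through $x$ with normal $n$. Its offset is $a\cdot n-\lambda d$, where $d=(a-y)\cdot n-r$ is positive for interior normals. This line misses $\Omega_r$. A line missing $\Omega_r$ has only one normal pointing away from $\Omega_r$, so up to null sets it arises at most once. The area element is $\lambda rd\,d\lambda\,d\varphi$, and the element of $\nu$ is $d\,d\lambda\,d\varphi$. Hence

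$$|S\setminus\Omega_r|\le r\,\nu([S]\setminus[\Omega_r]).\tag{5}$$

*The part inside $\Omega_r$.* Take $w$ from (4) and put $\psi(q)=w(q)+r\sqrt{1+|q|^2}$. Its gradient is a diffeomorphism from $\mathbb R^2$ into $\operatorname{int}\Omega_r$. It is also onto. Indeed, any $x\in\operatorname{int}\Omega_r$ satisfies $|x-y|<r$ for some $y=\nabla w(q_0)$. Then $\psi(q)-q\cdot x\ge(r-|x-y|)|q|-\text{const}$, so this function attains a minimum.

Let $u$ be the Legendre transform of $\psi$, a smooth convex function on $\operatorname{int}\Omega_r$. Let $M(q)$ be the Hessian of $\sqrt{1+|q|^2}$, and put

$$H=\operatorname{tr}\big(M(\nabla u)\,d^2u\big).$$

If $e_\theta$ is a unit vector perpendicular to $n_\theta$, then

$$M(q)=\frac2\pi\int_0^\pi\frac{e_\theta e_\theta^t}{(1+(q\cdot e_\theta)^2)^2}\,d\theta.$$

To check this, align an axis with $q$ and substitute the tangent of the angle. Both sides are diagonal, with entries $(1+|q|^2)^{-3/2}$ and $(1+|q|^2)^{-1/2}$.

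Let $S'=S\cap\operatorname{int}\Omega_r$, and let primes on $u$ denote derivatives along a line. Since $u'$ is increasing and $\int_{\mathbb R}(1+z^2)^{-2}dz=\pi/2$, Fubini's theorem gives

$$\int_{S'}H\,dx=\int\!\!\int_{\ell\cap S'}\frac2\pi\frac{u''}{(1+u'^2)^2}\,d\nu(\ell)\le\nu([S]\cap[\Omega_r]).\tag{6}$$

Now let $\lambda_1,\lambda_2>0$ be the eigenvalues of $M^{-1}d^2w$ at $q$. Since $\det M=(1+|q|^2)^{-2}$, equation (4) says that $\lambda_1\lambda_2=|K|/\pi$. At $x=\nabla\psi(q)$ we have $d^2u=(d^2w+rM)^{-1}$, so

$$H=\frac1{\lambda_1+r}+\frac1{\lambda_2+r},\qquad dx=(\lambda_1+r)(\lambda_2+r)\det M\,dq.$$

Consequently

$$(1-rH)\,dx=\Big(\frac{|K|}\pi-r^2\Big)\frac{dq}{(1+|q|^2)^2}.$$

This is a positive measure of total mass $\Psi(r)$. Thus $|S'|-r\int_{S'}H\le\Psi(r)$, and (5) and (6) complete the proof. ■

We will need a version that tolerates small errors.

**Lemma 3** *For all $r,\epsilon>0$ there is $\gamma>0$ with the following property. If measurable sets $A\subset\Omega$ and $U\subset[\Omega]$ satisfy $\int_UX1_A\,d\nu\le\gamma$, then*

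$$|A|-r\,\nu([\Omega]\setminus U)\le\Psi(r)+\epsilon.$$

PROOF: Otherwise take counterexamples $A_k,U_k$ with $\gamma\to0$. Along a subsequence their indicators converge weakly in $L^2$ to functions $a,b$ with values in $[0,1]$. Compactness of $X$ gives $\int b\,Xa\,d\nu=0$. Put $A=\{a>0\}$ and $U=\{b>0\}$. Then almost every line of $U$ meets $A$ in length zero, and

$$|A|-r\,\nu([\Omega]\setminus U)\ge\Psi(r)+\epsilon.$$

Choose a compact $S\subset A$ consisting of density points of $A$, with $|S|>|A|-\epsilon$. For almost every $\theta$, the parallel lines of $U$ with normal $n_\theta$ cover a null subset of $A$. Hence no point of $S$ projects to a density point of the set of their offsets. It follows that $\nu([S]\cap U)=0$. Then $|S|-r\nu[S]>\Psi(r)$, contrary to Lemma 2. ■

## IV. THE RANK OF THE SYSTEM MATRIX

### A. Corners

Let $V$ be the set of grid vertices in $\Omega$. For $v\in V$ define the *corner value*

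$$c_v(f)=f_{NE}-f_{NW}-f_{SE}+f_{SW}$$

from the four squares adjacent to $v$. Then $\partial_1\partial_2f=\sum_vc_v(f)\delta_v$. The value of $f$ at the center of a pixel is the sum of the corner values to its southwest. Up to sign, any of the other three quadrants serves equally well. In particular, the corner values determine $f$.

Since $X(\partial_1\partial_2f)=\cos\theta\sin\theta\,\partial_s^2Xf$, we have for $\theta\ne0,\pi/2$

$$\cos\theta\sin\theta\;Xf(\theta,s)=\sum_vc_v(f)(s-v\cdot n_\theta)_+=\sum_vc_v(f)(v\cdot n_\theta-s)_+.\tag{7}$$

Thus each view is piecewise affine, with knots at the projected vertices.

For $x\ne0$, the directions with $|x\cdot n_\theta|<\omega$ have measure at most $\pi\omega/|x|$. Summing over concentric square rings shows that $\sum_{u\in Z\setminus v}|u-v|^{-1}\le8\sqrt{\#Z}/h$ for any $Z\subset V$ and $v\in V$. Therefore

$$\int_0^\pi\#\{u\in Z\setminus v:|(u-v)\cdot n_\theta|<\omega\}\,d\theta\le8\pi\omega\sqrt{\#Z}/h.\tag{8}$$

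### B. Blind Lines

For a linear space $W$ of images, the set of *blind lines* is

$$U(W)=\{\ell\in[\Omega]:Xf(\ell)=0\text{ for all }f\in W\}.$$

A new ray reduces the dimension of $W$ exactly when it meets $\Omega$ and is not blind. The next lemma says that $W$ has few degrees of freedom wherever blind lines are plentiful. Its random sampling step is borrowed from the lower bound of Katz and Trevisan for locally decodable codes [7]. For $Z\subset V$, write $Z^\square=\bigcup_{v\in Z}(v+[0,h)^2)$.

**Lemma 4** *Let $\delta>0$. For all large $N$, every space $W$ of images admits a set $Z\subset V$ such that*

*a) the functionals $c_v$, $v\in V\setminus Z$, span a space of dimension at most $\delta N^2$ on $W$;*

*b) $\int_{U(W)}X1_{Z^\square}\,d\nu\le\delta$.*

PROOF: Fix a small $\eta>0$ and a large $\kappa\ge2$. Put $\sigma=\kappa h^2$ and $\omega=(\kappa+1)\sigma$. For $\theta\ne0,\pi/2$, let $U_\theta$ be the interior of the set of blind offsets, with the knots removed. By (7) this discards only finitely many blind offsets. Differentiating (7) at $s\in U_\theta$ shows that $\sum_{u\cdot n_\theta<s}c_u=0$ on $W$.

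Say that $v$ is *pinched* at $\theta$ if $U_\theta$ meets both $(v\cdot n_\theta-\omega,v\cdot n_\theta)$ and $(v\cdot n_\theta,v\cdot n_\theta+\omega)$. Subtracting the two resulting identities expresses $c_v$ on $W$ as a combination of the $c_u$ with $u$ in

$$F(v,\theta)=\{u\in V\setminus v:|(u-v)\cdot n_\theta|<\omega\}.$$

Let $Z$ consist of the vertices whose pinched directions have measure less than $\eta$.

To prove a), take $v\notin Z$. By (8), $\int\#F(v,\theta)\,d\theta\le C\kappa^2$. Hence $v$ is pinched, with $\#F(v,\theta)\le q:=2C\kappa^2/\eta$, on a set of directions of measure at least $\eta/2$. A given vertex belongs to $F(v,\theta)$ only for directions of measure at most $2\pi\kappa^2h$. Greedy selection therefore produces at least $c'N$ such directions whose sets $F(v,\theta)$ are pairwise disjoint. Here $c'>0$ depends only on $\Omega,\eta,\kappa$.

Form a set $T$ by including each vertex independently with probability $\tau$. Then adjoin every $v\notin Z$ none of whose selected sets lies in $T$. The corner values on the enlarged set span all the functionals in a). Its expected size is at most

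$$\#V\,\{\tau+(1-\tau^q)^{c'N}\}.$$

This is less than $\delta N^2$ if $\tau$ is small and $N$ is large.

To prove b), let $G\subset[\Omega]$ consist of the lines $(\theta,s)$ for which $U_\theta$ meets both $(s-\kappa\sigma,s-\sigma)$ and $(s+\sigma,s+\kappa\sigma)$. Consider the points of $U_\theta$ that fail the second condition. No two of them are at a distance strictly between $\sigma$ and $\kappa\sigma$. They therefore occupy measure at most $\sigma$ in each half-open interval of length $\kappa\sigma$. The same holds for the first condition, so

$$\nu(U(W)\setminus G)\le C/\kappa.\tag{9}$$

Let $\chi_v$ be the uniform probability density on the disc of radius $\sigma$ about $v$, and put $\phi=h^2\sum_{v\in Z}\chi_v$. If a line of $G$ passes within distance $\sigma$ of $v$, then $v$ is pinched in that direction. Hence

$$\int_GX\phi\,d\nu\le h^2\,\#Z\,\eta\le C\eta.\tag{10}$$

Finally, write $\phi-1_{Z^\square}=\sum_{v\in Z}g_v$, where $g_v=h^2\chi_v-1_{v+[0,h)^2}$. For large $N$, each $g_v$ has integral zero, has $L^1$ norm at most $2h^2$, and is supported within $\sqrt2h$ of $v$. Formula (1) gives $\|Xg_v\|^2\le Ch^4/\sigma=Ch^2/\kappa$. For $|u-v|\ge8h$, subtracting the constant $1/|u-v|$ from the kernel in (1) gives

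$$|\langle Xg_u,Xg_v\rangle|\le Ch^5/|u-v|^2.$$

Apply Cauchy's inequality to the $O(h^{-2})$ remaining pairs and sum. The result is

$$\|X\phi-X1_{Z^\square}\|^2\le C/\kappa+Ch\ln(1/h).\tag{11}$$

Since $X1_{Z^\square}\le C$ and $\nu(G)\le C$, inequalities (9)–(11) bound the integral in b) by

$$C\{\kappa^{-1}+\eta+(\kappa^{-1}+h\ln(1/h))^{1/2}\}.$$

This is at most $\delta$ for suitable $\eta,\kappa$ and all large $N$. None of these choices depends on $W$. ■

Partition $Q$ into congruent half-open squares, called *blocks*. For a union $A$ of blocks, put

$$W^A=\{f\in W:c_v(f)=0\text{ for all }v\notin A\}.$$

**Lemma 5** *For all $\epsilon,\gamma>0$ there is a partition, independent of $N$, with the following property. For all large $N$, every space $W$ admits a union $A$ of blocks such that*

$$\dim W\le\dim W^A+\epsilon N^2,\qquad\int_{U(W^A)}X1_A\,d\nu\le\gamma.$$

PROOF: Let $\delta>0$ be small. For $U\subset[\Omega]$, the backprojection $b=X^*1_U$ takes values in $[0,\pi]$. Since $X^*$ is compact, we can choose the partition so fine that the block averages $\bar b$ satisfy $\|b-\bar b\|_{L^1(Q)}\le\delta$ for every $U$.

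Choose $A$ to maximize $\dim W^A-\epsilon N^2|A|/|Q|$. Comparison with $Q$ gives the first assertion. If $B\subset A$ is a union of blocks, comparison with $A\setminus B$ shows that the $c_v$, $v\in B$, span dimension at least $\epsilon N^2|B|/|Q|$ on $W^A$.

Now take $U=U(W^A)$, and let $Z$ be the set that Lemma 4 provides for $W^A$. Put $\lambda=\gamma/(2|Q|)$, and let $B$ consist of the blocks of $A$ on which $\bar b>\lambda$. By b) of Lemma 4,

$$\lambda|Z^\square\cap B|\le\int_{Z^\square}\bar b\le2\delta.$$

By a) of that lemma,

$$\epsilon|B|/|Q|\le\delta+h^2\,\#(Z\cap B)\le\delta+2\delta/\lambda+o(1).$$

For small $\delta$ and large $N$ this forces $\pi|B|\le\gamma/2$. Therefore

$$\int_UX1_A\,d\nu=\int_A\bar b\le\lambda|Q|+\pi|B|\le\gamma.\qquad■$$

### C. The Limiting Nullity

For later use we allow some pixels to be fixed at zero. Let $0\le\tau<1$. Form a set $J$ by selecting each pixel with probability $\tau$, independently of the other pixels and of the rays. Let $\mathcal N_J$ be the space of ghosts vanishing on $J$.

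**Lemma 6** *With $\rho=r/(1-\tau)$,*

$$\dim\mathcal N_J\le\{(1-\tau)\Psi(\rho)+o_P(1)\}N^2.$$

PROOF: Fix $\epsilon>0$. Take $\gamma$ from Lemma 3 at density $\rho$, and take the partition from Lemma 5.

First fix a union $A$ of blocks. Let $W_0$ be the space of images that vanish on $J$ and have no nonzero corner outside $A$. Consider the pixels of $J$ whose southwest vertex is in $A$. Their values form a triangular, hence independent, system of functionals of $(c_v)_{v\in V\cap A}$. Thus

$$\dim W_0\le\{(1-\tau)|A\cap\Omega|+o_P(1)\}N^2.$$

Let $W_i$ be the subspace of $W_0$ annihilated by the first $i$ rays, so that $W_m=\mathcal N_J^A$. Put $\xi_i=\dim W_{i-1}-\dim W_i\in\{0,1\}$. If $P_i$ is the law of $\ell_i$, the conditional mean of $\xi_i$, given $J$ and the earlier rays, is

$$P_i([\Omega]\setminus U(W_{i-1}))\ge P_i([\Omega]\setminus U(W_m)).$$

By (2), the right sides sum to $r_NN^2\nu([\Omega]\setminus U(W_m))$. The martingale obtained by centering the $\xi_i$ has variance at most $\sum_iE\xi_i=O(N^2)$. Hence, with high probability,

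$$N^{-2}\dim\mathcal N_J^A\le(1-\tau)\{|A\cap\Omega|-\rho\,\nu([\Omega]\setminus U(\mathcal N_J^A))\}+\epsilon.\tag{12}$$

The number of possible sets $A$ does not depend on $N$. So with high probability (12) holds for all of them, including the one that Lemma 5 assigns to $\mathcal N_J$. For that set, Lemma 3 bounds the expression in braces by $\Psi(\rho)+\epsilon$. Therefore $N^{-2}\dim\mathcal N_J\le(1-\tau)\Psi(\rho)+3\epsilon$. ■

**Theorem 1** *For a uniform design of density $r$ on a planar convex body $\Omega$,*

$$N^{-2}\dim\mathcal N\to\big(|K_r|-\pi r^2\big)_+\quad\text{in probability}.$$

PROOF: Combine Lemma 1 with the case $\tau=0$ of Lemma 6. ■

## V. STRICT CONCAVITY AND IDENTIFIABLE PIXELS

For $r>r_*$, Theorem 1 still permits $o(N^2)$ independent ghosts. We now remove them. The argument is carried out in a half-plane so that it also applies below the threshold.

Fix a unit vector $e$ and put $\Pi_s=\{x:x\cdot e>s\}$. Let $\Gamma_s$ consist of the lines in $[\Omega]$ having an open side whose intersection with $\Omega$ lies in $\Pi_s$. By (7), the integral along almost every such line is a combination of the $c_v$ with $v\in\Pi_s$. Call a vertex *active* for $W$ if $c_v$ does not vanish identically on $W$.

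**Lemma 7** *Let $z(s)$ be the number of active vertices in $\Pi_s$. If $0<\delta\le1$ and $z(s+\delta)\ge1$, then*

$$\nu(\Gamma_s\setminus U(W))\ge c\,\delta^2h\,\frac{z(s+\delta)}{\sqrt{z(s)}}.$$

PROOF: A real vector space is not a finite union of proper subspaces. So some $f\in W$ has a nonzero corner at every active vertex. Put

$$\alpha=\frac{\delta}{4+4\operatorname{diam}\Omega},\qquad\omega=\frac{\alpha h}{8\pi\sqrt{z(s)}},$$

and consider normals $n$ within angle $\alpha$ of $e$. If $v\in V\cap\Pi_{s+\delta}$, then every $x\in\Omega$ with $x\cdot n>v\cdot n-\omega$ lies in $\Pi_s$.

Let such a $v$ be active, and apply (8) to the active vertices in $\Pi_s$. For a set of these normals of measure at least $\alpha$, no other active vertex projects within $\omega$ of $v$. For almost every such normal, (7) shows that $Xf$ is affine on each side of the offset $v\cdot n$, with different slopes. It is therefore nonzero almost everywhere on at least one of the two adjacent intervals of length $\omega/2$. The corresponding lines belong to $\Gamma_s\setminus U(W)$.

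For fixed $n$, the intervals obtained from different vertices are disjoint. The total measure is thus at least $z(s+\delta)\,\alpha\omega/2$. ■

Give the rays independent labels, uniform on $[0,1]$. Let $W(t)$ be the space of images annihilated by the rays with label at most $t$. For $t>0$ these rays form a uniform design of density $tr$, since a discarded ray may be replaced by a line missing $\Omega$. Let $z(s,t)$ count the vertices of $\Pi_s$ that are active for $W(t)$. Let $k(s,t)\le z(s,t)$ be the dimension spanned by their corner values on $W(t)$. Both quantities are nonincreasing in $s$ and $t$.

**Lemma 8** *Suppose $k(s_0,t_0)=o_P(N^2)$ for some $s_0$ and some $t_0<1$. Then for each $s_\infty>s_0$, with high probability $z(s_\infty,1)=0$.*

PROOF: Fix $s$ and $a\ge0$, and put $\Phi(k)=\min(k,a+1)$. Let $k_i^-$ and $k_i^+$ be the values of $k(s,t)$ with ray $i$ forced out and forced in. Differentiating the polynomial $E\Phi(k(s,t))$ gives the Margulis–Russo formula

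$$-\frac d{dt}E\Phi(k(s,t))=\sum_iE\{\Phi(k_i^-)-\Phi(k_i^+)\}.$$

Let $W_i^-$ be the null space with ray $i$ forced out. It is independent of $\ell_i$, and it contains $W(t)$ with codimension at most one. In particular $k_i^-\le k(s,t)+1$. When $\ell_i\in\Gamma_s\setminus U(W_i^-)$, almost surely $k_i^+=k_i^--1$. The $i$th term is therefore at least

$$E\{1_{k_i^-\le a+1}\,P_i(\Gamma_s\setminus U(W_i^-))\}\ge E\{1_{k(s,t)\le a}\,P_i(\Gamma_s\setminus U(W(t)))\}.$$

Sum over $i$, use (2), and integrate over an interval $[t,t']$. Since $0\le\Phi\le a+1$, monotonicity yields

$$(t'-t)\,r_NN^2\,E\{1_{k(s,t)\le a}\,\nu(\Gamma_s\setminus U(W(t')))\}\le a+1.$$

Combining this with Lemma 7 gives, for $b,b'>0$ and $0<\delta\le1$,

$$\Pr\{k(s,t)\le a,\ z(s,t)\le b,\ z(s+\delta,t')>b'\}\le\frac{C(a+1)\sqrt b}{r_NN\delta^2(t'-t)\,b'}.\tag{13}$$

We iterate (13) in the manner of De Giorgi. We may assume $s_\infty-s_0\le1$. For fixed $\zeta>0$, put

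$$s_j=s_\infty-2^{-j}(s_\infty-s_0),\qquad t_j=1-2^{-j}(1-t_0),\qquad b_j=\zeta\,256^{-j}N^2,$$

and write $z_j=z(s_j,t_j)$. By hypothesis there is a deterministic $a=o(N^2)$ with $k(s_0,t_0)\le a$ with high probability. Taking $b=\#V$ and $b'=b_1$ in (13) shows that $z_1\le b_1$ with high probability.

For $j\ge1$ with $b_j\ge1$, take $a=b=b_j$ and $b'=b_{j+1}$. Then

$$\Pr\{z_j\le b_j,\ z_{j+1}>b_{j+1}\}\le C'8^j\sqrt{b_j}/N=C'\sqrt\zeta\,2^{-j},$$

where $C'$ is independent of $j$, $\zeta$, and large $N$. At the first $j$ with $b_j<1$, the inequality $z_j\le b_j$ means that $z_j=0$. Hence

$$\Pr\{z(s_\infty,1)>0\}\le o(1)+C'\sqrt\zeta.$$

Let $\zeta\to0$. ■

We can now answer the question posed in the introduction.

**Theorem 2** *Consider a uniform design of density $r$ on a planar convex body $\Omega$ with Cheeger constant $1/r_*$. The probability that $L$ is strictly concave tends to 1 if $r>r_*$ and to 0 if $r<r_*$.*

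PROOF: The second assertion follows from Lemma 1. For the first, choose $t_0<1$ with $t_0r>r_*$, and choose $s_0<s_\infty$ with $\Omega\subset\Pi_{s_\infty}$. Theorem 1 gives $\dim W(t_0)=o_P(N^2)$. By Lemma 8, with high probability every corner of every ghost vanishes. ■

**Theorem 3** *In the same setting let $r<r_*$ and $\epsilon>0$. With high probability,*

*a) every unidentifiable pixel lies within distance $\epsilon$ of $\Omega_r$;*

*b) all but $\epsilon N^2$ of the pixels in $\Omega_r$ are unidentifiable.*

PROOF: For a), suppose that the closure of $\Pi_{s_0}$ misses $\Omega_r$. The compact sets $\Omega_\rho$ decrease to $\Omega_r$ as $\rho\uparrow r$. So this closure also misses $\Omega_{t_0r}$ for some $t_0<1$. By Lemma 1 and Theorem 1, the images in $W(t_0)$ supported inside $\Omega_{t_0r}$ have codimension $o_P(N^2)$ in $W(t_0)$. They have no corners in $\Pi_{s_0}$, whence $k(s_0,t_0)=o_P(N^2)$.

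Lemma 8 now shows that, for $s_\infty>s_0$, with high probability no ghost has a corner in $\Pi_{s_\infty}$. Each point of this half-plane is the vertex of a coordinate quadrant contained in it. Thus every pixel centered there is identifiable. Finitely many such half-planes cover the points of $\Omega$ at distance at least $\epsilon/2$ from $\Omega_r$. This proves a).

For b), let $I$ be the set of unidentifiable pixels. Take $\rho\in(r,r_*)$, put $\tau=1-r/\rho$, and draw $J$ as in Lemma 6. Only pixels of $I$ impose conditions on a ghost, so

$$\dim\mathcal N-\dim\mathcal N_J\le\#(I\cap J)=\tau\,\#I+o_P(N^2).$$

Equation (3) and Lemma 2 give

$$(1-\tau)\Psi(\rho)=|\Omega_\rho|-r\operatorname{per}(\Omega_\rho)-\tau|\Omega_\rho|\le\Psi(r)-\tau|\Omega_\rho|.$$

Theorem 1 and Lemma 6 therefore imply $\#I\ge(|\Omega_\rho|-o_P(1))N^2$. As $\rho\downarrow r$, the sets $\Omega_\rho\supset K_\rho+r\mathbb D$ exhaust the interior of $\Omega_r$. Hence $\#I\ge(|\Omega_r|-o_P(1))N^2$. Together with a), applied with a smaller $\epsilon$, this proves b). ■

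## VI. EXAMPLES

Count only the rays that meet $\Omega$. A design of density $r$ then has $r\operatorname{per}(\Omega)/|\Omega|$ rays per pixel in the limit, so the threshold is

$$\alpha_*=r_*\operatorname{per}(\Omega)/|\Omega|\quad\text{rays per pixel}.$$

Lemma 2 with $S=\Omega$ gives $\alpha_*\ge1$. Also, $r_*$ is less than the inradius, which is at most $2|\Omega|/\operatorname{per}(\Omega)$. Thus $\alpha_*<2$ for every convex region.

For the unit square, $|K_r|=(1-2r)^2$ and $r_*=1/(2+\sqrt\pi)$. With $\alpha<\alpha_*$ rays per pixel, the nullity divided by the number of pixels tends to

$$1-\alpha+\frac{4-\pi}{16}\alpha^2.$$

The first two terms are the naive count. The third accounts for the rays wasted in the corners.

The table evaluates the limits in Theorems 1–3 for three regions. The last has the proportions of the array used in [10]. Percentages are relative to the number of pixels.

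| Region | Threshold $\alpha_*$ | Nullity at one ray per pixel | Unidentifiable pixels as $r\uparrow r_*$ |
|---|---|---|---|
| Disc | 1 | 0% | 100% |
| Square | 1.0603 | 5.4% | 94.0% |
| $2\times1$ rectangle | 1.0529 | 4.8% | 94.7% |

In design b), with an $N\times N$ array and bins one pixel wide, the threshold is $\pi N/(2+\sqrt\pi)\approx0.833N$ views. The naive count gives $0.785N$.

## VII. DISCUSSION

For uniform random designs, the counting condition of [10] is asymptotically sufficient exactly when the field of view minimizes the ratio of perimeter to area among its own subsets. The disc has this property, which agrees with the small gap observed in [5], although the fan beam design used there is not covered by our theorems. A rectangle does not have it.

Above the threshold, with high probability, the Hessian is negative definite for all data, and the strict concavity assumed in the local convergence analysis of [10] holds. Below it, the differential of either scaled gradient iteration of [10] at an interior maximum has the eigenvalue 1 with multiplicity at least $(\Psi(r)-o_P(1))N^2$. Extra rays first resolve the corners. The rounded interior remains undetermined until the threshold and is then determined all at once.

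Several questions remain. We do not decide strict concavity at $r=r_*$, and we give no bound on the smallest singular value, so full rank here says nothing about noise amplification. Our upper bounds use both the independence of the rays and the line integral model. They do not cover rigid, equally spaced rays, strip integrals, or three dimensions. Lemma 1 uses only the number of rays meeting $\Omega_r$, so the threshold remains a lower bound for equally spaced parallel beams as the angular and radial spacings tend to zero. Whether such a scanner attains it for generic angles is a natural next problem.
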